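\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\rem}{\medskip\noindent\textbf{Remark:}\hspace{0.1in}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}\hspace{0.1in}}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\huge Compressed Sensing with Local Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A decoder is {\em local} if it computes each coordinate of a signal $x\in\R^N$ after reading (``probing'') only $q$ of the $M$ linear measurements. We study the trade-off between $M$ and $q$, allowing any random real design matrix, adaptive probes, and unlimited computation. For exact recovery of a $K$-sparse signal from $M=RK$ measurements ($R>1$ fixed, $K\to\infty$, $N/K\to\infty$), the worst-case number of probes has a sharp threshold at $\log K/(\log R-1+1/R)$. For $\ell_2/\ell_2$ recovery with a constant approximation factor, success probability $2/3$, and $K=N^\theta$ ($0<\theta<1$ fixed), the optimal number of measurements is $KqN^{\Theta(1/q)}$, for $q$ between a constant and a small multiple of $\log N$. With $O(K\log N)$ measurements, $\Theta(\log N)$ probes are necessary and sufficient, even in expectation.\\

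\noindent We also show that count sketch has an optimal query cost among linear sketches. With $M\ge32Kq$ counters and $q$ probes, it estimates a coordinate with failure probability $\delta=(Kq/M)^{\Omega(q)}$. In the range $\delta\ge\max\{K/N,e^{-K}\}$, no linear sketch with the same accuracy improves this exponent by more than a constant factor. The main tool is an inequality which compares very sparse Gaussian signals with dense ones under adaptive probing.
\end{abstract}

\section{Introduction}

{\em Compressed sensing}~\cite{CRT,Donoho} reconstructs a sparse or nearly sparse vector $x\in\R^N$ from $M\ll N$ linear measurements $y=Ax$. In data stream applications $y$ is a table of counters, and a user often asks for a single coordinate $x_i$. Count sketch~\cite{CCF} and count-min sketch~\cite{CM} answer such a query from $O(\log N)$ of their $O(K\log N)$ counters. The number of counters has well-known lower bounds~\cite{DIPW,JST,PW}. This paper is about the number of counters which must be {\em read}.

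\subsection{Very Sparse Designs and Local Decoding}

Li and Zhang~\cite{LZ} keep each entry of a Gaussian design with probability $1/K$. Their {\em tie estimator} looks at the ratios $y_j/A_{ji}$ over the rows containing coordinate $i$, and returns a value which appears twice. (Coinciding measurements were used earlier in Sudocodes~\cite{Sudo}.) It recovers a $K$-sparse signal from $O(K\log K)$ measurements. It runs in one scan because every coordinate is decoded separately, from $O(\log K)$ measurements. This raises the question of what such separate decoding costs, when the design and the estimator are arbitrary.

Several earlier results are related. SHO-FA~\cite{SHOFA} recovers a given coordinate in constant time, with a constant failure probability. Makhdoumi, Huang, M\'edard and Polyanskiy~\cite{MHMP} showed that almost lossless linear source codes with a bounded number of queries cannot compress. For non-adaptive turnstile algorithms, Larsen, Nelson and Nguyen~\cite{LNN} proved lower bounds on the {\em update} time. The cost of non-adaptive probing in static dictionaries was determined in~\cite{LPPPYZ}. With adaptive probes, however, a nonlinear dictionary stores $K$ values in $O(K)$ cells and answers queries in $O(1)$ probes~\cite{FKS}. A lower bound for our problem must therefore use linearity. We are not aware of an earlier tight bound on the number of adaptive probes into a linear sketch.

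\subsection{Linear Measurements and Probes}

A {\em scheme} consists of a random matrix $A\in\R^{M\times N}$ and a decoder. The signal, whose entries may have either sign, is fixed before $A$ is drawn. The decoder receives $A$, a random seed, and an index $i$. It reads entries of $y=Ax$ one at a time, choosing each in the light of the earlier answers, and outputs $\hat x_i$. Each entry read is one {\em probe}. The runs for different $i$ share $A$ and the seed, but not the values they read.

The matrix may be dense, a probe returns an exact real number, and any measurable computation is free. The lower bounds hold in spite of these allowances. When we fix $A$, we fix the seed as well. We write $A_Q$ for the rows of $A$ in a sequence $Q$, $\ee_i$ for the $i$-th unit vector, and $x_{-K}$ for $x$ with its $K$ largest entries (in absolute value) set to zero. Logarithms are natural, and $c,C$ denote positive constants.

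\subsection{Exact Recovery}

Let $K\to\infty$, $N/K\to\infty$ and $M/K\to R>1$, and define
\[
J(R)=\log R-1+1/R .
\]
To recover one coordinate of a $K$-sparse signal with failure probability $\delta$, where $\delta\to0$ and $\log(1/\delta)=o(K)$, the least worst-case number of probes is $(1+o(1))\log(1/\delta)/J(R)$ (Theorem~\ref{thm_one}). For the entire signal, the best success probability jumps from $o(1)$ to $1-o(1)$ at $q=\log K/J(R)$ (Theorem~\ref{thm_all}). Both bounds are attained by a very sparse Gaussian design with non-adaptive probes, and an exhaustive search within each bucket. Thus dense designs and adaptivity do not even improve the leading constant.

\subsection{Stable Recovery and Point Queries}

For signals which are not exactly sparse, we prove
\begin{align}\label{eqn_main}
q\log\Big(2+\frac{M}{Kq}\Big)\ \ge\ c\Lambda
\end{align}
in each of the following settings.

\begin{center}\small
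\begin{tabular}{lllll}
Guarantee & Failure & Probes & $\Lambda$ & Theorem\\\hline
$|\hat x_i-x_i|\le\|x_{-K}\|_2/\sqrt K$ & $\delta$ & expected & $\min\{\log\frac1\delta,\log\frac NK,K\}$ & \ref{thm_l2}\\[2pt]
$|\hat x_i-x_i|\le\|x\|_1/K$, with $M\ge K$ & $\delta$ & worst case & $\min\{\log\frac1\delta,\log\frac NK,\frac{K^2}M\}$ & \ref{thm_l1}\\[2pt]
$\|\hat x-x\|_2\le C_0\|x_{-K}\|_2$, $C_0$ fixed & $1/3$ & expected & $\min\{\log K,\log\frac NK\}$ & \ref{thm_l2l2}
\end{tabular}
\end{center}

\noindent Count sketch matches the first two bounds when $\Lambda$ is of order $\log(1/\delta)$. Followed by thresholding, it matches the third when $K=N^\theta$. In particular, if $K=N^\theta$, $\delta=1/N$ and $M=O(K\log N)$, then each of the three problems needs $\Theta(\log N)$ probes.

\subsection{The Method of Proof}

We apply the random sparsification of~\cite{LZ} to the {\em signal}. A signal with too many nonzero entries cannot be decoded even from all of $y$. We show that, to a decoder with $q$ probes, its sparsified version behaves like the original with probability at least exponential in $-q$ (Lemmas~\ref{lem_exact} and~\ref{lem_sparsify}). This bounds the error at one coordinate. For the entire signal, we must also exclude the possibility that all these errors occur together on one rare event. We do so by testing a sample of the outputs, while a few very large entries hide the rest of the signal from the test (Lemma~\ref{lem_mask}).

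We borrow four ingredients. The rank integral in Section~\ref{sec_exact} is the area theorem of coding theory~\cite{AKtB}. The determinant identities in Section~\ref{sec_gauss} are those of volume sampling~\cite{AB,DW}. The capacity bound for Gaussian noise follows~\cite{PW}, and the geometrically decreasing layers in Theorem~\ref{thm_l1} follow~\cite{DIPW}.

\section{Analysis of Exact Recovery of One Coordinate}\label{sec_exact}

\subsection{The Bucket Design}

Let $q\ge2$. Assign the coordinates independently and uniformly to $\lfloor M/q\rfloor$ buckets, and take $q$ Gaussian measurements of each bucket. To decode $x_i$, read the measurements of its bucket and find the sparsest vector consistent with them. For $q=2$ this amounts to looking for a tie.

Suppose a bucket has $k\le q-1$ nonzero entries. Any other set of at most $k$ columns misses one of these entries and spans a proper subspace of $\R^q$. Almost surely this subspace does not contain the observed vector, so the bucket is decoded correctly. If $M/K\to R>1$, $q\to\infty$ and $q=o(K)$, the Chernoff bound gives
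\begin{align}\label{eqn_bucket}
\Prb(\text{a given bucket receives at least $q-1$ of $K$ given coordinates})\le e^{-(J(R)+o(1))q}.
\end{align}

\subsection{The Error Probability of an Arbitrary Design}

Let $F$ be a finite set of positive integers and $0<t<1$. The {\em graded signal} of density $p$ on $F$ is
\[
x_s=r_s\,t^s g_s,\qquad s\in F,
\]
where $r_s\sim Bernoulli(p)$ and $g_s\sim N(0,1)$ are all independent. We call $s$ {\em active} if $r_s=1$.

\begin{lemma}\label{lem_exact}
Let $A$ be a fixed matrix with $M$ rows and columns indexed by $F$. Let $n\ge q\ge1$ be integers, $0<p<1$, and $\beta=\Prb(Binomial(n-1,p)\ge q)$. Suppose
\begin{align}\label{eqn_rate}
M/|F|<q/n-p\beta .
\end{align}
Then for all sufficiently small $t$, every decoder with at most $q$ probes satisfies, on the graded signal of density $p$,
\[
\frac1{|F|}\sum_{i\in F}\Prb(\hat x_i\ne x_i\mid r_i=1)>\beta .
\]
\end{lemma}

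\rem A block design with $q$ measurements per $n$ coordinates has $M/|F|=q/n$. The number $\beta$ is exactly the probability that the block of an active coordinate has more active coordinates than equations. The lemma says that, apart from the term $p\beta$, this error is unavoidable.

\pf{Lemma~\ref{lem_exact}} Otherwise there are a sequence $t\to0$ and deterministic decoders with average error at most $\beta$. Run these decoders on graded signals of an arbitrary density $\gamma\in(0,1)$, and let $h_t(\gamma)$ be the average of $\Prb(\hat x_i=x_i\mid r_i=1)$ over $i$.

{\em Step 1: a rank bound.} Let $\omega(\gamma)$ be the average probability that column $i$ is outside the span of the other active columns. If it is inside this span, then $x_i$ has a nondegenerate Gaussian distribution given $(r,y)$, and the decoder fails almost surely. Hence $h_t\le\omega$. The function $\omega$ is nonincreasing, and $|F|\omega(\gamma)$ is the derivative in $\gamma$ of the expected rank of the active columns. Therefore
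\begin{align}\label{eqn_area}
\int_0^1\omega(\gamma)\,d\gamma\le M/|F| .
\end{align}

{\em Step 2: the form of $h_t$.} Fix $i$ and a sequence $Q$ of at most $q$ rows, and put $a_s=A_Q\ee_s$. The event that the decoder reads exactly $Q$ and succeeds is determined by $x_i$ and $z=\sum_{s\ne i}x_sa_s$. So is the event that it reads exactly $Q$ and fails.

Go through the active $s\ne i$ in increasing order, and keep $s$ if $a_s$ is not spanned by the vectors already kept. Let $W$ be the resulting set, so $|W|\le q$. Every discarded vector is a combination of earlier kept ones. Thus
\[
z=\sum_{s\in W}t^s(g_s+\xi_s)a_s ,
\]
where each $\xi_s$ is a combination, with coefficients $O(t)$, of the Gaussians at the discarded indices. Given $r$, deleting the $\xi_s$ changes the law of $(x_i,z)$ by $o(1)$ in total variation. This error does not depend on the decoder, and the new law depends on $r$ only through $W$.

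A possible value of $W$ occurs exactly when its elements are active and every $s\notin W\cup\{i\}$ with $a_s\notin\mathrm{span}\{a_w:w\in W,\ w<s\}$ is inactive. Its probability is $\gamma^{|W|}(1-\gamma)^\ell$ for some $\ell\le|F|$. Summing over $i,Q,W$ gives
\[
h_t(\gamma)=\sum_{k\le q,\ \ell\le|F|}c^+_{k\ell}(t)\gamma^k(1-\gamma)^\ell+o(1),\qquad
1-h_t(\gamma)=\sum_{k\le q,\ \ell\le|F|}c^-_{k\ell}(t)\gamma^k(1-\gamma)^\ell+o(1).
\]
The coefficients are nonnegative, bounded, and independent of $\gamma$. Pass to a subsequence on which they converge, and let $h=\lim h_t$.

For $k\le q$, the power series of $\gamma^{k-q}$ in $1-\gamma$ has nonnegative coefficients. The same is therefore true of $\gamma^{-q}h(\gamma)$ and $\gamma^{-q}(1-h(\gamma))$. These two series add up to $\gamma^{-q}=\sum_\ell\binom{\ell+q-1}{\ell}(1-\gamma)^\ell$. It follows that
\[
h(\gamma)=\E_\gamma\,\psi(T)
\]
for a function $\psi$ with values in $[0,1]$ which does not depend on $\gamma$. Here $T$ is the time of the $q$-th success in independent trials with success probability $\gamma$.

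{\em Step 3: comparison with a block.} Let $h^*(\gamma)=\Prb_\gamma(T\ge n)=\Prb(Binomial(n-1,\gamma)<q)$. Then $\int_0^1h^*=q/n$ and $h(p)\ge1-\beta=h^*(p)$. For $\gamma\ge p$, the ratio $L(j)=\Prb_\gamma(T=j)/\Prb_p(T=j)$ is nonincreasing in $j$. The difference $\psi(j)-1\{j\ge n\}$ is nonnegative for $j<n$ and nonpositive for $j\ge n$. Hence
\[
h(\gamma)-h^*(\gamma)=\E_p\big[(\psi(T)-1\{T\ge n\})L(T)\big]\ge L(n)\big(h(p)-h^*(p)\big)\ge0 .
\]
So $\omega\ge h^*$ on $[p,1)$, while $\omega\ge\omega(p)\ge1-\beta$ on $(0,p]$. Now (\ref{eqn_area}) gives $M/|F|\ge p(1-\beta)+q/n-p$, which contradicts (\ref{eqn_rate}). \epf

\subsection{The Probe Complexity}

We will use the following parameters twice. Let $M/K\to R>1$, $N/K\to\infty$ and $q\to\infty$. For a small fixed $\epsilon>0$, put
\begin{align}\label{eqn_par}
p=\frac{(1-2\epsilon)K}N,\qquad n=\Big\lfloor\frac{(1-\epsilon)Nq}{(R+\epsilon)K}\Big\rfloor,\qquad R_\epsilon=\frac{R+\epsilon}{(1-\epsilon)(1-2\epsilon)} .
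\end{align}
Then $np\sim q/R_\epsilon$ and $q/n\to0$. Stirling's formula and the Chernoff bound give
\begin{align}\label{eqn_beta}
\beta=e^{-(J(R_\epsilon)+o(1))q}.
\end{align}
Since $\beta\to0$, condition (\ref{eqn_rate}) eventually holds whenever $|F|\ge(1-\epsilon)N$.

\begin{theorem}\label{thm_one}
Let $K\to\infty$, $N/K\to\infty$, $M/K\to R>1$, $\delta\to0$ and $\log(1/\delta)=o(K)$. Among the schemes with $\Prb(\hat x_i\ne x_i)\le\delta$ for every $K$-sparse $x$ and every $i$, the least worst-case number of probes is
\[
(1+o(1))\frac{\log(1/\delta)}{\log R-1+1/R}.
\]
\end{theorem}

\rem It matters here that the cost is measured in the worst case. In the design of~\cite{LZ}, a row containing $i$ avoids all other nonzero entries with probability at least $1/4$ (for $K\ge2$). Reading such rows until a tie appears takes at most $8$ probes on average. Theorem~\ref{thm_l2} will show that this shortcut has no analogue with the accuracy of count sketch.

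\pf{Theorem~\ref{thm_one}} The upper bound is (\ref{eqn_bucket}). For the lower bound, fix $\eta>0$ and suppose $q=\lfloor(1-\eta)\log(1/\delta)/J(R)\rfloor$ probes suffice. Given $r_i=1$, the graded signal with parameters (\ref{eqn_par}) is $K$-sparse except with probability $e^{-\Omega(K)}\le\delta$. Its average error is therefore at most $2\delta$ for every $t$. Apply Lemma~\ref{lem_exact} to each $A$ and let $t\to0$. Fatou's lemma gives $2\delta\ge\beta$, which contradicts (\ref{eqn_beta}) when $\epsilon$ is small in terms of $\eta$. \epf

\section{Analysis of Very Sparse Gaussian Signals}\label{sec_gauss}

In this section $A$ is fixed. A {\em $q$-probe event} is a set $\cE$ of signals whose membership can be decided by at most $q$ adaptive probes. It is a finite disjoint union of sets $\{x:A_Qx\in\mathcal B_Q\}$, one for each possible sequence $Q$ of probes. A translate of a $q$-probe event is again a $q$-probe event. Hence the comparisons below remain valid when an independent random vector is added on both sides.

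\subsection{Sparsifying a Gaussian Signal}

\begin{lemma}\label{lem_sparsify}
Let $v_1,\dots,v_m$ be fixed vectors and $0<p\le1$. With independent $g_s\sim N(0,1)$ and $r_s\sim Bernoulli(p)$, let
\[
G=\sum_sg_sv_s,\qquad G^{(p)}=p^{-1/2}\sum_sr_sg_sv_s .
\]
For every $q$-probe event $\cE$,
\begin{align}\label{eqn_sparsify}
\Prb(G^{(p)}\in\cE)&\ge p^{3q/2}\,\Prb(G\in\cE),\\\label{eqn_shrink}
\Prb(G\in\cE)&\ge2^{-q/2}\,\Prb(\sqrt2\,G\in\cE)^3 .
\end{align}
\end{lemma}

\rem The loss per probe in (\ref{eqn_sparsify}) depends only on $p$. A loss which also grew like a power of $q$ would give only $\Omega(\log N/\log\log N)$ probes at $M=O(K\log N)$.

\pf{Lemma~\ref{lem_sparsify}} For (\ref{eqn_sparsify}), it suffices to compare the laws of $A_QG^{(p)}$ and $A_QG$ for a fixed $Q$. Identify the span of the vectors $a_s=A_Qv_s$ with $\R^d$, where $d\le q$. We may assume $d\ge1$. Let
\[
\Sigma=\sum_sa_sa_s^T,\qquad\Sigma_r=\sum_sr_sa_sa_s^T\preceq\Sigma .
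\]
By the Cauchy--Binet formula, every $k\times k$ minor of $\Sigma_r$ is a linear combination of products of $k$ distinct $r_s$. Hence $\E\det\Sigma_r=p^d\det\Sigma$ and $\E\,\mathrm{adj}\,\Sigma_r=p^{d-1}\mathrm{adj}\,\Sigma$. Let $\tilde\E$ denote expectation under the law of $r$ reweighted by $\det\Sigma_r/(p^d\det\Sigma)$. The adjugates are positive semidefinite, so
\[
\tilde\E\,\Sigma_r^{-1}\preceq p^{-1}\Sigma^{-1}.
\]
Keep only those $r$ with $\det\Sigma_r>0$, and note that $(\det\Sigma_r)^{-1/2}\ge(\det\Sigma)^{-3/2}\det\Sigma_r$. The corresponding part of the law of $A_QG^{(p)}$ has, at each $y\in\R^d$, a density at least
\[
\frac{p^{d/2}\,p^d}{\sqrt{(2\pi)^d\det\Sigma}}\ \tilde\E\exp\Big(-\frac p2y^T\Sigma_r^{-1}y\Big)
\ \ge\ \frac{p^{3d/2}}{\sqrt{(2\pi)^d\det\Sigma}}\exp\Big(-\frac12y^T\Sigma^{-1}y\Big),
\]
by Jensen's inequality. The right side is $p^{3d/2}$ times the density of $A_QG$.

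For (\ref{eqn_shrink}), standardize each answer by its conditional mean and standard deviation under $G$, given the earlier answers. Use an independent dummy variable if that deviation is zero or the probing has stopped. The standardized answers have law $N(0,I_q)$ under $G$ and, with dummies of variance $2$, law $N(0,2I_q)$ under $\sqrt2G$. They determine membership in $\cE$ in the same way in both cases. The likelihood ratio $L(\xi)=2^{-q/2}e^{\|\xi\|^2/4}$ has $\E L^{3/2}=2^{q/4}$ under $N(0,I_q)$. H\"older's inequality gives $\Prb(\sqrt2G\in\cE)\le2^{q/6}\Prb(G\in\cE)^{1/3}$. \epf

\subsection{The False Positive Probability}

A {\em spike} is a vector $g\ee_s$, where $g\sim N(0,1)$ and $s$ is an independent uniform index. In dimension $n$, let $\Sp(\lambda,V)$ be the law of $\sqrt V$ times a sum of $Poisson(\lambda n)$ independent spikes. Our hard signal is the sum of three independent vectors,
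\begin{align}\label{eqn_hard}
z=\zeta+X+b,\qquad\zeta\sim\Sp(\lambda,1),\quad X\sim\Sp(\lambda,V),\quad b\sim N(0,\kappa\lambda I_n).
\end{align}
Its coordinates are i.i.d., and their law does not depend on $n$.

\begin{lemma}\label{lem_fp}
Let $A\in\R^{M\times n}$, $0<\kappa\le1$, $V\ge2$ and $\lambda nV\ge\max\{100,M/q\}$. For $q$-probe events $\cE_1,\dots,\cE_n$ and an independent $g\sim N(0,1)$, let
\[
a=\frac1n\sum_i\Prb(z+g\ee_i\in\cE_i),\qquad f=\frac1n\sum_i\Prb(z\in\cE_i).
\]
Then $f\ge(V/\kappa)^{-Cq}(a-0.02)_+^3$ for an absolute constant $C$.
\end{lemma}

\rem Think of $\cE_i$ as the event that the decoder reports a large value at $i$. A decoder which finds a constant fraction of the spikes must also report a fraction $(V/\kappa)^{-O(q)}$ of all coordinates, on average.

\pf{Lemma~\ref{lem_fp}} Put $m=\lambda nV$ and $L=\log(1+V/\kappa)$.

{\em Step 1: many spikes can imitate one.} Fix an integer $k\in[m/4,m]$. Let $Z$ and $Z'$ be independent sums of $k$ and $k-1$ spikes. Their covariances are at most $\lambda VI_n$, so the Gaussian capacity bound gives $I(Z;A(Z+b))\le ML/2$. The spikes of $Z$ are i.i.d. Hence each of them has mutual information at most $ML/(2k)\le2qL$ with $A(Z+b)$. Equivalently, for a random spike $v$,
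\[
\E_v\,\mathrm{KL}\big(A(v+Z'+b)\,\big\|\,A(Z+b)\big)\le2qL .
\]
Call $v$ {\em good} if this divergence is at most $100qL$. This has probability at least $0.98$.

Fix a good $v$ and any sequence $Q$ of at most $q$ rows. Let $B$ have the same row space as $A_Q$ and satisfy $Bb\sim N(0,I_d)$, where $d\le q$. Let $f_1$ and $f_0$ be the densities of $B(v+Z'+b)$ and $B(Z+b)$. Write $\Ent$ for differential entropy. By Jensen's inequality, data processing, and the Gaussian bound on entropy,
\[
\log\int f_0f_1\ge-\mathrm{KL}(f_1\|f_0)-\Ent(f_1)\ge-100qL-\frac d2\big(\log(2\pi e)+L\big).
\]
With $\Delta=B(Z-Z'-v)$, we also have $\int f_0f_1=(4\pi)^{-d/2}\E e^{-\|\Delta\|^2/4}$. Thus $\E e^{-\|\Delta\|^2/4}\ge e^{-101qL}$, and so $\E e^{-\|\Delta\|^2/2}\ge e^{-202qL}$. The density of $B(Z-Z'+\sqrt2b)$ at $Bv+y$ is
\[
(4\pi)^{-d/2}\E e^{-\|y-\Delta\|^2/4}\ \ge\ 2^{-d/2}\,\E e^{-\|\Delta\|^2/2}\cdot(2\pi)^{-d/2}e^{-\|y\|^2/2}.
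\]
This is at least $e^{-203qL}$ times the density of $B(v+b)$ at the same point. As $Q$ was arbitrary, every $q$-probe event satisfies
\begin{align}\label{eqn_imitate}
\Prb(Z-Z'+\sqrt2b\in\cE)\ge e^{-203qL}\,\Prb(v+b\in\cE).
\end{align}

Let $Y\sim\Sp(\lambda V,1)$ be independent of the other vectors. With probability at least $1/4$, it consists of $2k-1$ spikes for some $k\in[m/4,m]$. Given this number, it has the law of $Z-Z'$. Add $\zeta+X$ on both sides of (\ref{eqn_imitate}) and average over $v=g\ee_i$, to obtain
\[
a_1:=\frac1n\sum_i\Prb(\zeta+X+Y+\sqrt2b\in\cE_i)\ge\tfrac14e^{-203qL}(a-0.02)_+ .
\]

{\em Step 2: removing the extra spikes.} We apply Lemma~\ref{lem_sparsify} conditionally on the numbers and positions of the spikes. Sparsifying $Y$ with $p=1/V$ turns $X+Y$ into a vector of law $\Sp(2\lambda,V)$. Sparsifying that vector with $p=1/2$ gives the law of $\sqrt2X$. By (\ref{eqn_sparsify}),
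\[
a_2:=\frac1n\sum_i\Prb\big(\zeta+\sqrt2(X+b)\in\cE_i\big)\ge(2V)^{-3q/2}a_1 .
\]
Given the positions of its spikes, $X+b$ is a centered Gaussian vector. So (\ref{eqn_shrink}) and Jensen's inequality give $f\ge2^{-q/2}a_2^3$. Since $V/\kappa\ge2$, the lemma follows. \epf

\section{Analysis of Point Queries}

\subsection{The Accuracy of Count Sketch}

We recall the standard upper bound~\cite{CCF}. Count sketch has $q$ independent hash tables of width $w$, with random signs, and returns the median of $q$ estimates. One table errs by more than $\|x_{-K}\|_2/\sqrt K$ with probability at most $2K/w$. Indeed, a collision with one of the $K$ largest entries has probability at most $K/w$, and Chebyshev's inequality gives $K/w$ for the other entries. Therefore
\begin{align}\label{eqn_cs}
\Prb\big(|\hat x_i-x_i|>\|x_{-K}\|_2/\sqrt K\big)\le(8K/w)^{q/2}.
\end{align}
With $w=\lfloor M/q\rfloor$ and $M\ge32Kq$, this is at most $\exp\{-cq\log(2+M/(Kq))\}$.

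\begin{theorem}\label{thm_l2}
Let $K\le N$ and $q\ge1$. Suppose that, for every $x\in\R^N$ and every $i$, a scheme makes at most $q$ probes in expectation and satisfies
\[
\Prb\big(|\hat x_i-x_i|>\|x_{-K}\|_2/\sqrt K\big)\le\delta .
\]
Then (\ref{eqn_main}) holds with $\Lambda=\min\{\log(1/\delta),\log(N/K),K\}$ and an absolute constant $c$.
\end{theorem}

\pf{Theorem~\ref{thm_l2}} We may assume that $\Lambda$ exceeds a large constant. Use (\ref{eqn_hard}) with $n=N$, $\kappa=1/8$, and
\begin{align}\label{eqn_lv}
\lambda=\frac K{4N},\qquad V=2+\frac{8M}{Kq}.
\end{align}
Let $\cE_i$ be the event that the decoder stops within $q'=\lceil100q\rceil$ probes and $|\hat x_i|>1/2$.

Except with probability $e^{-cK}$, the vector $\zeta+X$ has fewer than $K$ spikes and $\|b\|_2^2\le K/16$. In that case the guaranteed accuracy is at most $1/4$, both for $z$ and for $z+g\ee_i$. Also $\Prb(|z_i|>1/4)\le2\lambda+16\kappa\lambda=K/N$. Put $\delta_1=\delta+e^{-cK}+K/N$. Averaging over $A$, we get
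\[
\E f\le\delta_1,\qquad\E a\ge\Prb(|g|>1)-\delta_1-0.01\ge1/4 .
\]
Lemma~\ref{lem_fp} and Jensen's inequality give $\delta_1\ge0.23^3(8V)^{-Cq'}$. Taking logarithms proves the theorem. \epf

\subsection{The Weaker $\ell_1$ Guarantee}

Since $\|x_{-K}\|_2\le\|x\|_1/\sqrt K$, count sketch also has accuracy $\|x\|_1/K$. Here the large entries count toward the permitted error, and the dense noise $b$ is too expensive. We replace it by layers of spikes.

\begin{theorem}\label{thm_l1}
Let $K\le\min\{M,N\}$ and $q\ge1$. Suppose a scheme always makes at most $q$ probes and satisfies
\[
\Prb\big(|\hat x_i-x_i|>\|x\|_1/K\big)\le\delta
\]
for every $x\in\R^N$ and every $i$. Then (\ref{eqn_main}) holds with $\Lambda=\min\{\log(1/\delta),\log(N/K),K^2/M\}$ and an absolute constant $c$.
\end{theorem}

\rem For $M=O(K\log N)$, $\delta=1/N$ and $\log^2N\le K\le N^{0.99}$, this gives $q=\Omega(\log N)$.

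\pf{Theorem~\ref{thm_l1}} Again we may assume that $\Lambda$, and hence $K$, is large. Let $m=K+\lceil M/q\rceil\le2M$, and let $Z_1,Z_2,\dots$ be independent sums of $m$ spikes. Define
\[
U_0\sim N\Big(0,\frac{4m}{3N}I_N\Big),\qquad U_k=Z_k+U_{k-1}/2 .
\]
All the $U_k$ have the same covariance. For a fixed $A$, with redundant rows deleted for this calculation,
\[
0\le I(Z_k;AU_k)=\Ent(AU_k)-\Ent(AU_{k-1})+\mathrm{rank}(A)\log2,\qquad\Ent(AU_k)\le\Ent(AU_0).
\]
Summing over $k$ and averaging over $A$ shows that $I(Z_k;AU_k\mid A)\le2M$ for arbitrarily large $k$. Choose such a $k$ with $\Prb(\|2^{-k}U_0\|_1>1/16)\le e^{-\Lambda}$.

Let $g\ee_{i_1}$ be the first spike of $Z_k$, and let $i_0$ be an independent uniform index. The divergence of the law of $(A,i_1,AU_k)$ from that of $(A,i_0,AU_k)$ is $I(i_1;AU_k\mid A)\le2M/m\le2q$. Run the decoder on $U_k$, and let $\pi_j=\Prb(|\hat x_{i_j}|>1/2)$. Data processing gives
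\begin{align}\label{eqn_pi}
\pi_1\log(1/\pi_0)\le2q+\log2 .
\end{align}

Now sparsify the spikes of all layers as in Lemma~\ref{lem_sparsify}, with $\sqrt p=K/(64m)$. When the query is $i_1$, leave its own spike unchanged. Let $z$ be the sum of the sparsified spikes. In both cases $z$ is independent of the query. Convexity gives $\E e^{\alpha|g|}\le1+2\alpha$ for $0\le\alpha\le1$, and so $\E e^{\sqrt p\|z\|_1}\le e^{4pm}$. Also $\E\|z\|_1\le2m\sqrt p$. By Markov's inequality,
\[
\Prb(\|z\|_1>K/8)\le e^{-K^2/(1024m)},\qquad\Prb(|z_{i_j}|>1/8)\le K/N .
\]
Exclude these two events, the event that $2^{-k}U_0$ is large, and the failure of the guarantee. Their total probability is at most $\delta_1=4e^{-\Lambda/2048}$. On the sparsified input we then have $|\hat x_{i_0}|\le1/2$. Likewise $|\hat x_{i_1}|>1/2$ whenever $1\le|g|\le2$.

Apply (\ref{eqn_sparsify}) conditionally on $A$, $U_0$, the query, all positions, and the unchanged spike. With $\delta_2=p^{-3q/2}\delta_1$, we obtain $\pi_0\le\delta_2$ and $\pi_1\ge1/4-\delta_2$. Either $\delta_2\ge1/8$, or (\ref{eqn_pi}) applies with $\pi_1\ge1/8$. In both cases $\log(1/\delta_2)\le16q+6$, that is,
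\[
\Lambda/2048-\log4\le16q+6+3q\log(64m/K).
\]
Since $m/K\le2+M/(Kq)$, the theorem follows. \epf

\section{Analysis of Recovery of the Entire Signal}

\subsection{Hiding the Signal from a Test}

Fix $A$ and sets $S,D\subset\{1,\dots,N\}$. Let $z$ be a random signal with independent coordinates. We add an independent {\em mask} $u$, which has i.i.d.\ $N(0,H^2)$ entries on $S$ and vanishes elsewhere, and measure $y=A(u+z)$. A {\em test} knows $A,S,D$ and $z_D$, makes at most $k$ adaptive probes, and passes or fails. For a sequence $Q$ of at most $k$ rows, define
\[
O_Q=\big\{i:A_Q\ee_i\notin\mathrm{span}\{A_Q\ee_s:s\in S\}\big\},\qquad F_Q=\{1,\dots,N\}\setminus(O_Q\cup S\cup D).
\]

\begin{lemma}\label{lem_mask}
\textbf{The reduced problem:} For each $Q$ there is a matrix $A'_Q$ with $M$ rows and columns indexed by $F_Q$, which depends only on $A,S,D,Q$. There are also $\chi_Q\in\{0,1\}$ and $w_Q\in\R^M$, functions of $u$ and of the coordinates of $z$ outside $F_Q$, such that as $H\to\infty$,
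\begin{align}\label{eqn_mask}
\E\big[1\{\text{the test reads $Q$ and passes}\}\,\Phi(y)\big]=\E\big[\chi_Q\,\Phi(w_Q+A'_Qz_{F_Q})\big]+o(1).
\end{align}
Here $\Phi$ is any function, possibly depending on the variables which generate $z$, with $\E\sup_y|\Phi(y)|<\infty$.

\noindent\textbf{Its size:} Let $S$ be the set of $K_0$ independent uniform draws, where $K_0\to\infty$ and $k\log(2MK_0)=o(K_0)$. For every fixed $\epsilon>0$, with probability $1-o(1)$, all $Q$ satisfy $|O_Q|\le\epsilon N$.
\end{lemma}

\rem After the test passes, the coordinates in $F_Q$ still have their original law. They are observed through a new linear design with a known offset $w_Q$, so Lemmas~\ref{lem_exact} and~\ref{lem_fp} apply again.

\pf{Lemma~\ref{lem_mask}} Write $F=F_Q$, and regard $\R^F$ and $\R^S$ as subspaces of $\R^N$. By the definition of $O_Q$, there is a linear map $T:\R^F\to\R^S$ with $A_QTv=A_Qv$ for all $v\in\R^F$. Given the variables which generate $z$, the laws of $u$ and $u-Tz_F$ are at total variation distance $o(1)$. After this replacement the measurement vector is
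\[
A(u+z_{F^c})+A(z_F-Tz_F)=:w_Q+A'_Qz_F .
\]
The second term vanishes on the rows $Q$. Whether the test reads $Q$ and passes is thus determined by $w_Q$ and $z_D$; let $\chi_Q$ be the indicator of this event. Dominated convergence gives (\ref{eqn_mask}).

For the second part, there are at most $(M+1)^k$ sequences $Q$. For each, the span in the definition of $O_Q$ is generated by at most $k$ of the draws, which can be chosen in at most $(K_0+1)^k$ ways. If more than $\epsilon N$ columns lie outside the span of the chosen draws, then the other draws all fall inside it with probability at most $(1-\epsilon)^{K_0-k}$. A union bound completes the proof. \epf

\subsection{The Sharp Threshold for Exact Recovery}

\begin{theorem}\label{thm_all}
Let $K\to\infty$, $N/K\to\infty$ and $M/K\to R>1$, and fix $0<\eta<1$.
\begin{enumerate}
\item With $\lceil(1+\eta)\log K/J(R)\rceil$ probes, the bucket design recovers each $K$-sparse signal entirely, with probability $1-o(1)$.
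\item For every scheme which always makes at most $(1-\eta)\log K/J(R)$ probes per coordinate, there is a $K$-sparse signal with $\Prb(\hat x=x)=o(1)$.
\end{enumerate}
\end{theorem}

\pf{Theorem~\ref{thm_all}} The first part follows from (\ref{eqn_bucket}) and a union bound over the buckets.

For the second part, take $q=\lfloor(1-\eta)\log K/J(R)\rfloor$. Choose $\epsilon$ in (\ref{eqn_par}) so small that (\ref{eqn_beta}) gives $\beta\ge K^{-1+\eta/2}$. Let $z$ be the graded signal of density $p$, and let $S$ come from $\lfloor\epsilon K\rfloor$ uniform draws. Then $x=u+z$ is $K$-sparse with probability $1-o(1)$.

Put each index in $D$ independently with probability $\nu=K^{-\eta/4}$. The test fails if $D$ has more than $2\nu K$ active indices, which has probability $o(1)$. Otherwise it decodes every active $i\in D\setminus S$, and passes if $\hat x_i=z_i$ for all of them. Thus $\Prb(\hat x=x)\le\Prb(\text{pass})+o(1)$.

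Let $Y$ be the number of active $i\notin S$ with $\hat x_i\ne z_i$. The set of these indices is independent of $D$, so
\begin{align}\label{eqn_Y}
\E[Y1\{\text{pass}\}]\le\E[Y(1-\nu)^Y]\le1/\nu .
\end{align}
The test makes at most $2\nu Kq$ probes, and $|S\cup D|=o(N)$ with high probability. By Lemma~\ref{lem_mask}, with probability $1-o(1)$ all $Q$ have $|F_Q|\ge(1-\epsilon)N$.

For a fixed $A$ there are finitely many matrices $A'_Q$, none of which depends on $t$ or $H$. For small $t$, Lemma~\ref{lem_exact} therefore applies to all those with $|F_Q|\ge(1-\epsilon)N$. For every value of $w_Q$, the expected number of wrongly decoded active indices in $F_Q$ is then at least $(1-\epsilon)Np\beta$.

Sum (\ref{eqn_mask}) over $Q$, once with $\Phi$ equal to this number and once with $\Phi=1$. Choose $t$ small enough for all but an $o(1)$ fraction of the matrices $A$, and then choose $H$ large. We obtain
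\[
\E[Y1\{\text{pass}\}]\ge\big(\Prb(\text{pass})-o(1)\big)(1-\epsilon)Np\beta .
\]
Since $Np\beta=\Omega(K^{\eta/2})$, comparison with (\ref{eqn_Y}) gives $\Prb(\text{pass})=o(1)$. Averaging over $x$ yields the required signal. \epf

\subsection{The $\ell_2/\ell_2$ Guarantee}

\begin{theorem}\label{thm_l2l2}
Fix $C_0>1$, and let $K\le N$ and $q\ge1$. Consider schemes which satisfy
\begin{align}\label{eqn_l2l2}
\Prb\big(\|\hat x-x\|_2\le C_0\|x_{-K}\|_2\big)\ge2/3\qquad\text{for every }x\in\R^N .
\end{align}
\begin{enumerate}
\item If the expected number of probes is at most $q$ for every $x$ and $i$, then (\ref{eqn_main}) holds with $\Lambda=\min\{\log K,\log(N/K)\}$.
\item For integer $q$, there is such a scheme with $O(KqN^{2/q})$ measurements and $q+O(1)$ non-adaptive probes.
\end{enumerate}
The constants depend only on $C_0$.
\end{theorem}

\rem For $K=N^\theta$, the two parts give $M=KqN^{\Theta(1/q)}$ when $C\le q\le c\log N$, with constants depending on $C_0$ and $\theta$. The upper bound is a combination of known sketches.

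\pf{Theorem~\ref{thm_l2l2}} {\em The lower bound.} We may assume $q\le\log K$ and $M\le K^3$, since (\ref{eqn_main}) is otherwise immediate. We may also assume that $\Lambda$ is large; $o(1)$ refers to $\Lambda\to\infty$.

Let $z$ be the signal (\ref{eqn_hard}) with $n=N$, the parameters (\ref{eqn_lv}), and $\kappa=1/(400(C_0+1)^2)$. Let $x=u+z$, where $S$ comes from $\lfloor K/4\rfloor$ uniform draws, and let $D=\emptyset$. Call $i$ {\em reported} if its decoder stops within $q'=\lceil1000q\rceil$ probes and $|\hat x_i|>1/2$. The test chooses $k_1=\lfloor e^{\Lambda/2}\rfloor$ independent uniform indices, and passes if none is reported. If $\varphi$ is the fraction of reported indices, then
\begin{align}\label{eqn_phi}
\E[\varphi1\{\text{pass}\}]=\E[\varphi(1-\varphi)^{k_1}]\le1/k_1 .
\end{align}

The test makes at most $k_1q'=O(\sqrt K\log K)$ probes. By Lemma~\ref{lem_mask}, with probability $1-o(1)$ all $Q$ have $|F_Q|\ge0.98N$. This event depends only on $(A,S)$, and we restrict the expectations below to it. The following also hold with probability $1-o(1)$.
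\begin{itemize}
\item The vector $x-b$ is $K$-sparse, and $\|b\|_2^2\le\kappa K/2$.
\item At least $0.075K$ spikes of $\zeta$ have magnitude above $1$ and share their position with no other spike and no element of $S$. This uses $\Prb(|g|>1)>0.31$ and $K/N\to0$.
\item For every $Q$, at most $0.01K$ spikes of $\zeta$ lie outside $F_Q$. Indeed, this count is Poisson with mean at most $0.005K$, and there are $e^{o(K)}$ sequences $Q$.
\end{itemize}
Suppose that the event in (\ref{eqn_l2l2}) occurs as well. Then $\|\hat x-(x-b)\|_2\le(C_0+1)\|b\|_2$, so $\hat x$ and $x-b$ differ by $1/2$ or more in at most $0.005K$ coordinates. Consequently at most $2K$ indices are reported, and the test passes with probability at least $1-2Kk_1/N=1-o(1)$. Moreover, at least $0.06K$ spikes of $\zeta$ lie at indices $i\in F_Q$ with $|\hat x_i|>1/2$.

The cutoff at $q'$ probes affects at most $K/4000$ spikes of $\zeta$ in expectation. Hence, with $Q$ the sequence read by the test,
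\begin{align}\label{eqn_power}
\E\big[1\{\text{pass}\}\cdot\#\{\text{spikes of $\zeta$ at reported indices in }F_Q\}\big]\ge0.035K .
\end{align}

Fix the indices chosen by the test, and consider the reduced problem with design $A'_Q$ and offset $w_Q$. The event that $i\in F_Q$ is reported is a $q'$-probe event for $z_{F_Q}$. Let $a_Q$ and $f_Q$ be the corresponding quantities in Lemma~\ref{lem_fp}. That lemma applies because $\lambda|F_Q|\ge K/8$. By the Mecke formula for Poisson processes, the expected number of spikes of $\zeta$ at reported indices in $F_Q$ equals $\lambda|F_Q|a_Q\le Ka_Q/4$.

Now sum (\ref{eqn_mask}) over $Q$, and average over $A$, $S$ and the chosen indices. For $H$ large enough, the choice $\Phi=1$, (\ref{eqn_power}) and (\ref{eqn_phi}) give, respectively,
\[
\sum_Q\E\chi_Q\le2,\qquad\sum_Q\E[\chi_Qa_Q]\ge0.12,\qquad\sum_Q\E[\chi_Qf_Q]\le3/k_1 .
\]
By Lemma~\ref{lem_fp} and H\"older's inequality,
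\[
\frac3{k_1}\ \ge\ (V/\kappa)^{-Cq'}\sum_Q\E\big[\chi_Q(a_Q-0.02)_+^3\big]\ \ge\ \frac{0.08^3}4(V/\kappa)^{-Cq'} .
\]
Taking logarithms gives (\ref{eqn_main}).

\medskip
{\em The upper bound.} We use the tail estimator of Nakos and Song~\cite[Lemma 1.5]{NS}. There is a constant $c_1\ge1$ such that, for any $k$, a constant number of oblivious linear measurements yields a number $\tau\ge0$ with
\[
\frac{\|x_{-c_1k}\|_2^2}{10k}\le\tau^2\le\frac{\|x_{-k}\|_2^2}k
\]
with probability at least $0.9$. Take $k=K\lceil9/(C_0^2-1)\rceil$ and $K'=\lceil10c_1k\rceil$. Add a count sketch with $q$ tables of width $\lceil8K'(10N)^{2/q}\rceil$. By (\ref{eqn_cs}), with probability at least $0.9$ all its estimates $\tilde x_i$ have error at most $\|x_{-K'}\|_2/\sqrt{K'}$. On the first event this is at most $\tau$.

The decoder reads the tail estimator and the $q$ counters of $i$. It outputs $\tilde x_i$ if $|\tilde x_i|>2\tau$, and zero otherwise. On both events, $|\hat x_i-x_i|\le\min\{|x_i|,3\tau\}$ for all $i$. Thus, with probability at least $0.8$,
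\[
\|\hat x-x\|_2^2\le\|x_{-K}\|_2^2+9K\tau^2\le C_0^2\|x_{-K}\|_2^2 .
\]
\epf

\section{Conclusion}

Very sparse designs are attractive because they let each coordinate be decoded from a few measurements. In the parameter ranges of our theorems, no other linear design does this substantially better, even with adaptive probes and exact real arithmetic. For exact recovery this holds with the sharp constant. For stable recovery it holds up to a constant in the exponent, and it shows that the $\log N$ query cost of count sketch is necessary.

Our bounds do not settle point queries for nonnegative signals, or with the weaker accuracy $\|x\|_2/\sqrt K$. The sharp constant in (\ref{eqn_main}) also remains open.

\end{document}
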